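# Enforcing Long-Term Efficiency and Fairness in Ride-Hailing via Worst-Off-First Priority

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sun et al. (KDD 2022) model order dispatching and driver repositioning as a Markov game and optimize a combination of total income and worst income. When drivers want the same order, the one who has earned least chooses first. We ask whether self-interested drivers would follow the optimal plan, and show that this collision rule decides the answer. Consider $N$ drivers, $T$ time slots, fares at most 1, and arbitrary known demand in which each order is offered for one slot. Let $D$ bound the time needed to finish a trip and cross the city. We prove that every plan can be protected: whatever a coalition does, each other driver either receives her planned income or ends at most $24ND$ below the poorest member of the coalition. Consequently, the leximin plan loses at most $2ND$ of the optimal total income, and no coalition can raise all its members' incomes by more than $24ND$. Neither bound depends on $T$, and no fare is changed. We also obtain slack $14\sqrt{DT}$ for every fleet size, and slack of order $\sqrt T$ under arbitrarily correlated random demand. Under random, longest-idle-first or seniority priority, in contrast, one driver can gain $\Omega(T)$ against the leximin plan.

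**CCS CONCEPTS:** • Theory of computation → Algorithmic game theory; • Applied computing → Transportation.

**KEYWORDS:** Ride-Hailing; Max-Min Fairness; Priority Rules; Strong Equilibrium

## 1 INTRODUCTION

Ride-hailing drivers decide for themselves where to wait and which orders to take. The JDRL framework of Sun et al. [1] reflects this by giving each driver her own policy for order selection and repositioning. The policies are trained for a common objective, which combines the platform's *efficiency* with max-min *fairness*. Each driver, however, keeps only her own fares. A fair plan may tell her to leave a busy district so that a colleague can have it. It is natural to ask whether she, or a group of drivers, would do better by refusing.

The established remedy is to redesign payments [2–4]. We keep all fares fixed and examine a feature that [1] introduces only to resolve collisions: following Sühr et al. [5], drivers in one grid choose in the order *worst-off driver first* (WDF). We show that this rule suffices to make the optimal plan self-enforcing, up to an additive constant.

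The first difficulty is that WDF is local. It does nothing against a driver who is alone in a lucrative grid, and it lets a driver who stays poor take orders meant for others. A coalition can use both tactics at once.

The second difficulty is that moving drivers wastes time. An optimal plan may therefore exchange drivers rarely and let their incomes drift far apart in mid-horizon. Likewise, drivers who respond to a deviation fall behind each time they regroup. Regrouping on a fixed schedule gives an error bound of order $\sqrt T$. We remove the dependence on $T$ by regrouping only when the income already gained pays for the move.

Our contributions are the following.

- We give a strategy profile that protects compliant drivers in *any* plan against *any* coalition (Theorem 1). It makes the leximin plan, and every plan maximizing the objective of [1] with positive fairness weight, an approximate strong equilibrium with slack independent of $T$ (Theorem 2).
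- We give a guarantee independent of the fleet size (Theorem 3), and one for random demand (Theorem 4).
- We show that the priority rule is essential. The natural alternatives fail by $\Omega(T)$, as does WDF if orders stay on offer for two slots (Theorem 5).

To our knowledge, these are the first results that support near-optimal dispatching and repositioning as an equilibrium on a general network without setting prices or payments.

Sections 2 and 3 define the model and the game. Section 4 states the guarantees, Section 5 treats other rules, and Section 6 discusses earlier work. Section 7 concludes, and the appendices contain all proofs.

## 2 PRELIMINARIES

There are $N$ drivers, slots $1,\dots,T$, and $G$ grids forming a connected neighbor graph. Each of finitely many orders has a slot, an origin, a destination, a price in $[0,1]$, and a positive integer duration no smaller than the distance from origin to destination. As in [2], an order is offered only in its own slot. Except in Theorem 4, all orders are known in advance.

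Let $D$ be the longest duration plus the diameter of the graph. Whatever a driver does up to slot $t$, she can be idle in any chosen grid in slot $t+D$.

**Definition 1 (Income).** *The income $u_i(t)$ is the total price of the orders claimed by driver $i$ in slots $1,\dots,t$. We write $u_i=u_i(T)$.*

This is the driver accumulative income of [1], and $\sum_i u_i$ is the gross merchandise volume.

**Definition 2 (Route and plan).** *A route is a set of orders that one suitably placed driver could serve. A plan gives the drivers disjoint routes $P_1,\dots,P_N$ that they can serve from their initial grids. We write $x_i$ for the total price of $P_i$, and $\mathrm{OPT}$ for the maximum of $\sum_i x_i$ over plans.*

For an interval $I$ of slots, $R[I]$ is the part of route $R$ in $I$, and $R(I)$ is its total price. Routes can be *spliced*: a driver who can serve $R$ can serve $R[1,t]\cup R'[t+D,T]$, for any route $R'$.

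A driver *follows* a route by going to the origin of its next order along a fixed shortest path, waiting, and claiming that order if it is still there. She claims nothing else. Losing one order does not prevent her from reaching the next.

## 3 FORMULATION

The game has the following elements.

- **Action**: All drivers are idle in slot 1. In slot $t$, an idle driver claims a remaining order in her grid, stays, or moves to a neighboring grid. Staying and moving take one slot. After an order of duration $\ell$, she is idle at its destination in slot $t+\ell$.
- **Priority**: The idle drivers of a grid act in an order set by a priority rule. A rule is *$K$-WDF*, for $K\ge0$, if $i$ precedes $j$ whenever $u_i(t-1)<u_j(t-1)-K$. WDF is the case $K=0$, with arbitrary ties.
- **Observation**: Orderings and actions become public at the end of each slot. Within a slot, a driver learns only which orders remain at her turn.
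- **Reward**: Driver $i$ receives $u_i$.

On plans, the objective of [1] reads
$$(1-\lambda)\min_i x_i+\lambda\sum_i x_i. \tag{1}$$
A *leximin* plan maximizes the lowest income, then the second lowest, and so on. It maximizes (1) for $\lambda=0$.

**Definition 3 (Stability).** *A strategy profile with expected incomes $J^1,\dots,J^N$ is $\varepsilon$-stable if every joint, possibly randomized, deviation of every nonempty set $S$ of drivers satisfies*
$$\mathbb E\Big[\min_{i\in S}\,(u_i-J^i)\Big]\le\varepsilon .$$
*A plan is $\varepsilon$-stable if some $\varepsilon$-stable profile produces it with probability one.*

For single drivers this is the $\varepsilon$-Nash condition. For deterministic play it is the approximate form of Aumann's strong equilibrium [6].

## 4 SOLUTION METHOD

### 4.1 Greedy Routes

Given a pool of orders, let $R_1$ be its most valuable route, $R_2$ the most valuable route among the remaining orders, and so on. Each is a longest path in an acyclic graph. These *greedy routes* need not be jointly efficient. Their advantage is that, up to an additive $2D$, they are sorted by value on every time interval at once (Lemma 1). Deviators therefore gain little by choosing when to interfere.

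### 4.2 The Strategy Profile

Every driver carries a public label: *follower*, *guard* or *deviator*. Followers keep to the plan. A follower who loses a planned order becomes a guard, and from then on tries to keep up with the poorest deviator. Put $c=3D$ and $L=Nc$. The *deficit* of guard $j$ is
$$z_j(t)=\min_{\text{deviators }d}u_d(t)-K-u_j(t).$$
A guard with positive deficit chooses before every deviator.

**Algorithm 1: Protecting a plan $P_1,\dots,P_N$**

1. Label all drivers as followers. Repeat steps 2–5 for $t=1,\dots,T$.
2. Each follower $i$ follows $P_i$, and each guard follows her assigned route.
3. Anyone who did not act as prescribed becomes a deviator permanently. Her later prescribed actions are arbitrary.
4. Any remaining follower who found her order taken becomes a guard.
5. If a label changed, or there are guards of ranks $i<j$ with
$$z_i(t)\le0\quad\text{and}\quad z_j(t)\ge L, \tag{2}$$
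then *regroup*:
   - Rank the guards by increasing income.
   - Compute greedy routes from the orders outside the current followers' routes.
   - Assign $R_j[t+D,T]$ to the guard of rank $j$.

Condition (2) says that a good route is held by a guard who may have lost her priority, while a guard on a worse route is far behind. The labels only describe the drivers' strategies. The priority rule need not know them, the plan, or the demand.

### 4.3 Stability Analysis

Let $C=24ND+K$.

**Theorem 1.** *Fix a $K$-WDF rule and any plan. If everyone complies, Algorithm 1 produces the plan. If the drivers outside a nonempty set $S$ comply, then whatever $S$ does, every $h\notin S$ satisfies*
$$u_h=x_h\qquad\text{or}\qquad u_h\ge\min_{i\in S}u_i-C .$$

The proof is in Appendix A. In words, a coalition cannot take income from a driver and also leave her far behind all its members. For a fair plan, this leaves little to gain.

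**Theorem 2.** *Under any $K$-WDF rule:*

*(i) Every leximin plan is $C$-stable and pays each driver at least $\mathrm{OPT}/N-2D$.*

*(ii) Every plan that pays each driver at least $\mathrm{OPT}/N-\delta$ is $\max\{C+\delta,N\delta\}$-stable. Such a plan with $\delta=2D$ can be computed in polynomial time.*

*(iii) For $\lambda\in[0,1)$, every maximizer of (1) meets the condition of (ii) with $\delta=2D\big(1+\frac{N\lambda}{1-\lambda}\big)$.*

The proof is in Appendix B. For a fixed city and fleet, the loss of efficiency, the inequality of incomes and the gain from collusion thus stay bounded together as $T$ grows.

### 4.4 Large Fleets and Random Demand

For a large fleet, it is better to keep incomes balanced throughout.

**Theorem 3.** *Under WDF with $D\le T$, for every $N$ there is a $14\sqrt{DT}$-stable plan that pays each driver at least $\mathrm{OPT}/N-4\sqrt{DT}$.*

Next, let the orders of each slot be revealed publicly at its start. Their joint law is known, has finite support, and does not depend on the drivers' actions. It may be correlated arbitrarily across time and space. Here $\mathrm{OPT}$ is the largest expected total income of a central dispatcher who cannot see the future.

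**Theorem 4.** *Under WDF with random demand, some profile using public randomness is $\varepsilon$-stable and has $\mathbb E[\min_i u_i]\ge\mathrm{OPT}/N-\varepsilon$, where $\varepsilon=O(NGD\sqrt T)$. The second property alone can require $\varepsilon=\Omega(\sqrt T)$, with $N=G=D=2$.*

The proofs are in Appendices C and D.

## 5 COMPARISON WITH OTHER RULES

### 5.1 Baselines

We compare WDF analytically with four alternatives.

- **Lenient rules**: For fixed $K\ge0$ and $\eta>0$, whenever two drivers are idle in a grid and one leads by more than $K$, she goes first with conditional probability at least $\eta$. Examples are uniformly random priority, richest first, and WDF replaced by a random order with any fixed positive probability.
- **Longest idle first**: The driver whose last order ended earliest goes first.
- **Seniority**: The order of the drivers is fixed.
- **WDF with waiting orders**: Each order stays on offer for two slots.

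### 5.2 Results

**Theorem 5.** *(i) Fix $\delta\ge0$ and one of these baselines. There is $\alpha>0$ such that, for every large even $T$, some instance with $N=D=2$ has no $\alpha T$-stable plan paying both drivers at least $\mathrm{OPT}/2-\delta$. A single driver has the profitable deviation.*

*(ii) Under uniformly random priority, for every large even $T$, some instance with $N=3$ and $D=2$ has no $(T/50)$-stable profile with $J^i\ge\mathrm{OPT}/3-T/24$ for all $i$.*

The proof is in Appendix E. In the instances of part (i), exchanging the drivers once at mid-horizon pays both $\mathrm{OPT}/2-O(1)$. Part (i) therefore covers leximin plans and maximizers of (1) with $\lambda<1$. Part (ii) shows that Theorem 3 also fails under random priority.

Thus a rule may ignore bounded income differences, but it cannot give a driver who is far ahead a fixed chance of going first. The one-slot assumption is also needed, because a rich driver can reach a waiting order before a poor one arrives. The simulator of [1] lets orders wait, so our positive results do not apply to it as it stands.

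## 6 RELATED WORK

WDF appears in [5] as a way to equalize incomes and in [1] as a collision rule. Neither work studies the incentives it creates. Table 1 lists the closest results on incentives.

**Table 1: Mechanisms for strategic drivers.**

| Work | Instrument | Setting |
|---|---|---|
| [2, 4] | Prices or payments | Network, known demand |
| [3] | Prices | Network, random demand, large market |
| [7] | Queue priority | One origin, stationary demand, continuum of drivers |
| This paper | Income priority | Network, known or random demand, finite fleet |

Ma, Fang and Parkes [2] obtain an exact, subgame-perfect, welfare-optimal equilibrium by recomputing prices. Their outcome is also in the core, which concerns coalitions that leave the market. Our coalitions stay and compete for orders. Zhao et al. [4] redistribute fares among trips. Cashore, Frazier and Tardos [3] extend pricing to stochastic networks, and explicitly exclude preferential dispatch. Castro et al. [7] work with fixed fares, as we do, but in a single queue.

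Outside ride-hailing, Marden and Wierman [8] use state-dependent priorities to make an optimal allocation of fixed resources an equilibrium. Lin et al. [9] combine equilibrium with guarantees against arbitrary opponents for one shared resource without money. Supporting a plan by threats is the idea behind folk theorems [10]. Theorem 5 shows that no argument indifferent to the priority rule can give our results. The guards' relative guarantee resembles that of unbeatable strategies [11].

Two proof devices are borrowed. The splicing in Lemma 4 follows preemptive scheduling on uniform machines [12], and Appendix D uses the order-preserving labeling of colliding particles [13].

## 7 CONCLUSIONS

Letting the poorest driver choose first makes fair, nearly efficient plans resistant to individual and joint deviations, with slack independent of the horizon and no change to fares.

The guarantees concern optimal plans and our strategies, not the policies that JDRL learns, and their constants are informative only over long horizons. They assume public histories and no driving costs. They do not cover side payments, or coalitions that draw lots for a member to sacrifice. Whether the profiles can be made subgame perfect, and whether the factor $N$ in Theorem 1 is necessary, remain open.

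## REFERENCES

[1] J. Sun, H. Jin, Z. Yang, L. Su, and X. Wang. Optimizing long-term efficiency and fairness in ride-hailing via joint order dispatching and driver repositioning. *KDD*, 2022.

[2] H. Ma, F. Fang, and D. C. Parkes. Spatio-temporal pricing for ridesharing platforms. arXiv:1801.04015, 2018.

[3] J. M. Cashore, P. I. Frazier, and É. Tardos. Dynamic pricing provides robust equilibria in stochastic ride-sharing networks. arXiv:2205.09679, 2022.

[4] Z. Zhao, X. Chen, X. Zhang, and Y. Zhou. Dynamic car dispatching and pricing: Revenue and fairness for ridesharing platforms. arXiv:2207.06318, 2022.

[5] T. Sühr, A. J. Biega, M. Zehlike, K. P. Gummadi, and A. Chakraborty. Two-sided fairness for repeated matchings in two-sided markets: A case study of a ride-hailing platform. *KDD*, 2019.

[6] R. J. Aumann. Acceptable points in general cooperative n-person games. *Contributions to the Theory of Games IV*, 1959.

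[7] F. Castro, H. Ma, H. Nazerzadeh, and C. Yan. Randomized FIFO mechanisms. arXiv:2111.10706, 2021.

[8] J. R. Marden and A. Wierman. Overcoming the limitations of utility design for multiagent systems. *IEEE Transactions on Automatic Control*, 2013.

[9] D. X. Lin, S. Banerjee, G. Fikioris, and É. Tardos. Robust equilibria in shared resource allocation via strengthening Border's theorem. arXiv:2505.11431, 2025.

[10] J. W. Friedman. A non-cooperative equilibrium for supergames. *Review of Economic Studies*, 1971.

[11] P. Duersch, J. Oechssler, and B. C. Schipper. Unbeatable imitation. *Games and Economic Behavior*, 2012.

[12] T. Gonzalez and S. Sahni. Preemptive scheduling of uniform processor systems. *Journal of the ACM*, 1978.

[13] T. E. Harris. Diffusion with "collisions" between particles. *Journal of Applied Probability*, 1965.

## A PROOF OF THEOREM 1

We first compare greedy routes on an interval.

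**Lemma 1.** *Let $I$ be an interval and $Q$ a route such that $Q[I]$ lies in the pool and avoids $R_1,\dots,R_{j-1}$. Then $Q(I)\le R_j(I)+2D-2$.*

*Proof.* Let $I=[a,b]$. The claim is trivial if $I$ has at most $2D-2$ slots. Otherwise, splicing twice shows that
$$R_j[1,a-1]\ \cup\ Q[a+D-1,\,b-D+1]\ \cup\ R_j[b+1,T]$$
is a route. It was available when $R_j$ was chosen, so its middle part is worth at most $R_j(I)$. That part omits $2D-2$ slots of $I$. □

A *stage* runs from a regrouping at the end of slot $s$ to the end of slot $e$, where $e$ is the next regrouping slot or $T$. Within a stage, we name guards by rank and compute $z(t)$, $s\le t\le e$, with the labels in force at its start. No label changes in slots $s+1,\dots,e-1$. Condition (2) fails at times $s+1,\dots,e-1$, and also at time $s$, because $z_1(s)\ge z_2(s)\ge\cdots$. Write $z=z(s)$ and $z'=z(e)$.

**Lemma 2.** *If $z'_j\ge L+c$, then $z'_j-z_j\le c$, and $z'_j-z_j\le z'_q-z_q+c$ for every $q>j$.*

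*Proof.* Suppose first that $s\le a\le e$ and $z_j(t)\ge L$ for all $t\in[a,e]$. Let $I=[\max\{a+1,s+D\},\,e-1]$, which omits at most $D$ of the slots $a+1,\dots,e$.

For $t\in I$, condition (2) fails at time $t-1$, so $z_i(t-1)>0$ for all $i\le j$. Guards $1,\dots,j$ therefore precede all deviators in slot $t$. Since no label changes in that slot, all other guards and followers comply, and no follower loses an order. Hence guards $1,\dots,j$ serve all of $R_1[I],\dots,R_j[I]$, and the deviators' orders in $I$ lie in the pool and avoid these routes.

By Lemma 1, the deviator who is poorest at time $a$ earns at most $R_j(I)+3D-2$ in slots $a+1,\dots,e$. Guard $j$ earns at least $R_j(I)$. Thus
$$z'_j\le z_j(a)+c-2. \tag{3}$$

Now let $z'_j\ge L+c$. If $z_j(t)<L$ at some time in the stage, take the last such $t$. Deficits rise by at most 1 per slot, so (3) with $a=t+1$ gives $z'_j<L+c$, a contradiction. We may therefore take $a=s$, which proves the first claim.

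With $a=s$, guard $q>j$ earns at most $R_q(I)+1\le R_j(I)+2D-1$ in the stage, by Lemma 1. Guard $j$ earns at least $R_j(I)$. This proves the second claim. □

Define $g(y)=\min\{L,\max\{0,L-y\}\}$, which is nonincreasing and 1-Lipschitz. Our potential is
$$\Phi(z)=\max_{A\ne\emptyset}\Big(\min_{p\in A}z_p+2c|A|\Big)+\frac1N\sum_q g(z_q),$$
where $A$ ranges over sets of guards and $q$ over guards. Put $\Phi=-\infty$ if there are no guards. Every deficit is at most $\Phi$. Moreover,
$$\text{if a maximizing }A\text{ contains a deficit below }L+c,\text{ then }\Phi\le (L+c)+2L+L\le5L. \tag{4}$$

**Lemma 3.** *In every stage, $\Phi(z')\le\max\{5L,\Phi(z)+c\}$. If $z'$ satisfies (2), then $\Phi(z')\le\max\{5L,\Phi(z)\}$.*

*Proof.* Let $A$ attain the maximum for $z'$. By (4), we may assume that $z'_q\ge L+c$ for all $q\in A$. Let $p$ be the largest rank in $A$, and put $n=p-|A|\ge0$. Let $\gamma$ be the largest of 0 and the numbers $g(z'_q)-g(z_q)$ with $q>p$.

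If $\gamma>0$, some $q>p$ has $z'_q-z_q\le-\gamma$. In either case, Lemma 2 gives $z'_p\le z_p+c-\gamma$. The first term of $\Phi(z')$ is at most $z'_p+2c(p-n)$. The first term of $\Phi(z)$ is at least $z_p+2cp$, as the set $\{1,\dots,p\}$ shows. So the first term rises by at most $c-\gamma-2cn$.

In the second term, $g$ does not rise on $A$. It rises by at most $L$ for each of the other $n$ guards of rank at most $p$, and by at most $\gamma$ for each guard of larger rank. So the second term rises by at most $cn+\gamma$. In total,
$$\Phi(z')-\Phi(z)\le c-cn .$$
This proves the first claim, and the second when $n\ge1$.

Suppose that $n=0$ and that $i<j$ satisfy (2). Then $i\notin A=\{1,\dots,p\}$, so $p<i<j$. We have $g(z'_i)=L$, $g(z'_j)=0$ and $g(z_i)\le g(z_j)$. Hence
$$g(z'_j)-g(z_j)\le-g(z_i)=g(z'_i)-g(z_i)-L\le\gamma-L .$$
This improves the bound on the second term by $L/N=c$, so $\Phi(z')\le\Phi(z)$. □

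It remains to account for label changes at the end of a slot $t$. We apply them in three steps.

First, new deviators lower all deficits by a common amount $y\ge0$. The first term of $\Phi$ falls by $y$, and the second rises by at most $y$.

Second, removing guards who became deviators cannot increase $\Phi$.

Third, a new guard $h$ lost her order to a driver $d$ who chose before her. No compliant follower or guard claims that order, so $d$ is now a deviator. The priority rule gives $u_h(t)\ge u_d(t-1)-K\ge u_d(t)-K-1$, so $z_h(t)\le1$. If a maximizing set contains a new guard, (4) applies. Otherwise the first term is unchanged, and each new guard adds at most $L/N=c$ to the second.

Labels change in at most $2N$ slots, and the first of these opens the first stage. Hence at most $2N$ stages end without (2), counting the last stage. At most $N$ guards are ever added. Therefore, at time $T$,
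$$\Phi\le5L+2Nc+Nc=24ND .$$
A driver $h\notin S$ ends either as a follower, with $u_h=x_h$, or as a guard, with deficit at most $24ND$. All deviators belong to $S$, so the stated inequality follows. If everyone complies, no label changes and the plan is produced. □

## B PROOF OF THEOREM 2

**Lemma 4.** *Some plan pays every driver at least $\tau=\mathrm{OPT}/N-2D$, and it can be computed in polynomial time.*

*Proof.* We show by induction that $n$ drivers with disjoint feasible routes of total value at least $n\tau+2D(n-1)$ can each be paid $\tau$ from those orders. The case $n=1$ is clear.

Suppose that some route $R$ is worth less than $\tau$. Then another route $R'$ is worth more than $\tau+2D$. Consider $Q_t=R[1,t]\cup R'[t+D,T]$. Its value is at least $\tau$ at $t=0$, is below $\tau$ at $t=T$, and falls by at most 1 per step. So some $Q_t$ has value in $[\tau,\tau+1)$.

Give this $Q_t$ to the driver of $R$, and give $R'[1,t]\cup R[t+D,T]$ to the driver of $R'$. At most $2D-2$ orders are dropped. Setting the first driver aside leaves $n-1$ routes of total value at least $(n-1)\tau+2D(n-2)$, which completes the induction.

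Apply this to a plan of value $\mathrm{OPT}$, found by minimum-cost flow. □

(i) The income bound follows from Lemma 4. Use Algorithm 1, and suppose that in some play every $i\in S$ gets more than $x_i+C$. Let $a=\min_{i\in S}x_i$. By Theorem 1, every driver either keeps her planned income or ends above $a$. Some member of $S$ moves from $a$ to above $a$. The orders actually served thus form a plan that is better in the leximin order, a contradiction.

(ii) Use Algorithm 1, and let $\mu=\min_{i\in S}u_i$ in any play. If $\mu\le\mathrm{OPT}/N+C$, the member who earns $\mu$ gains at most $C+\delta$. Otherwise, Theorem 1 shows that every driver earns at least $\mathrm{OPT}/N-\delta$. Total income is at most $\mathrm{OPT}$, so $\mu\le\mathrm{OPT}/N+(N-1)\delta$, and that member gains at most $N\delta$. Lemma 4 gives the plan with $\delta=2D$.

(iii) Comparing a maximizer with the plan of Lemma 4 gives
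$$(1-\lambda)\min_i x_i+\lambda\,\mathrm{OPT}\ \ge\ (1-\lambda)\Big(\frac{\mathrm{OPT}}N-2D\Big)+\lambda(\mathrm{OPT}-2ND).$$
Rearranging proves the claim. □

## C PROOF OF THEOREM 3

Cut the horizon into $n$ blocks of length $B=\lceil\sqrt{DT}\rceil$, the last possibly shorter. Both $B$ and $nD$ are at most $2\sqrt{DT}$.

*The plan.* Take routes of total value $\mathrm{OPT}$. For the block beginning after slot $s$, take their parts in $I=[s+D,s+B]$, and give more valuable parts to poorer drivers. The income difference of two drivers then changes by at most $B$, in the direction opposite to its sign. So incomes differ by at most $B$ at every block end, and each driver receives at least $\mathrm{OPT}/N-nD-B$.

*The profile.* Drivers follow the plan through the end of the block containing the first deviation. At the start of each later block, all $N$ drivers are ranked by increasing income. The driver of rank $j$ follows $R_j[I]$, where $R_1,R_2,\dots$ are the greedy routes of all orders.

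Fix $S$ and $h\notin S$, and let $z(t)=\min_{i\in S}u_i(t)-u_h(t)$. When the drivers stop following the plan, $z\le2B$. A later block that starts with $z\le B$ ends with $z\le2B$.

Suppose that a later block starts with $z>B$, and let $j$ be the rank of $h$. The drivers of ranks $1,\dots,j$ are outside $S$, and they remain poorer than all of $S$ during the block. They therefore serve $R_1[I],\dots,R_j[I]$. By Lemma 1, each member of $S$ earns at most $R_j(I)+3D$ in the block, so $z$ rises by at most $3D$.

Hence $z(T)\le2B+3nD\le10\sqrt{DT}$. Every driver thus earns at least $\min_{i\in S}u_i-10\sqrt{DT}$. Summing over drivers gives $\min_{i\in S}u_i\le\mathrm{OPT}/N+10\sqrt{DT}$, so some member gains at most $14\sqrt{DT}$. □

## D PROOF OF THEOREM 4

A *virtual driver* is a deterministic rule that moves one car according to the demand revealed so far, ignoring the real drivers. A real driver *joins* it by being idle in the same grid in the same slot, and then copies its actions. If an order is gone, she drives empty to its destination and waits. Put $H=2GD$.

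**Lemma 5.** *From any history, a driver can join a given virtual driver, or reach the horizon, within $H$ slots in expectation. This also holds conditionally on the whole demand.*

*Proof.* After slot $t$, she draws a uniformly random grid and is idle there in slots $t+D,\dots,t+2D-1$. The virtual driver is idle in one of these slots, and its grid in the first such slot is independent of the draw. Each attempt thus takes at most $2D$ slots and succeeds with probability at least $1/G$. She repeats until she succeeds. □

We call this procedure a *chase*. All draws in the profile are public.

*Play without deviations.* Let $X_1(t),\dots,X_N(t)$ be the incomes of the virtual drivers of an optimal deterministic dispatcher, interpolated linearly, and let $\bar X(t)$ be their mean. Put $W=N\sqrt T$, and draw $\theta_1,\dots,\theta_N$ independently and uniformly from $[0,W)$. Virtual driver $j$ carries the moving points $\theta_j+X_j(t)+kW$, $k\in\mathbb Z$.

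Label all points so that the labels keep their left-to-right order when points cross. Let $y_i(t)$ be the position of the label starting at $\theta_i$. These $N$ labels are consecutive in a $W$-periodic configuration. So they stay within $W$ of each other, they lie on distinct virtual drivers at integer times almost surely, and their displacements sum to $N\bar X(t)$. Hence
$$|y_i(t)-\theta_i-\bar X(t)|\le2W .$$

Driver $i$ copies the virtual driver carrying her label, and starts a new chase at the end of any slot in which it changes. Her income in a slot equals the displacement of her label, unless she is chasing or her label meets another point. In those exceptional slots, the two differ by at most 1.

Given the demand, the points of two given virtual drivers meet in a given slot with probability at most $1/W$. The expected number of driver-slot pairs with a meeting is therefore at most $N^2T/W=N\sqrt T$. Each causes at most one chase. Thus $Z=\max_{i,t}|u_i(t)-\bar X(t)|$ satisfies
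$$\mathbb E Z\le(H+3)N\sqrt T,\qquad \mathbb E[\min_i u_i]\ge\mathrm{OPT}/N-\mathbb EZ. \tag{5}$$

*Play after a deviation.* Define virtual drivers $\rho_1,\dots,\rho_N$ recursively. Problem $j$ is the single-driver problem without the orders claimed by $\rho_1,\dots,\rho_{j-1}$. Let $\rho_j$ be an optimal policy for it, obtained by backward induction and started in any grid.

After the slot $\tau$ of the first deviation, cut the remaining time into blocks of length $B=\lceil\sqrt T\rceil$. At the start of each block, rank all drivers by increasing income. The driver of rank $j$ chases and copies $\rho_j$.

*Analysis.* A driver's *status* $\sigma$ records where and when she is next idle. Given the demand through slot $t$, let $V_j(t,\sigma)$ be the optimal expected income after slot $t$ in problem $j$. Let $V_j^+(t,\sigma)$ be the corresponding value including slot $t$, for a driver whose status after slot $t-1$ is $\sigma$. Then $V_j(t-1,\sigma)$ is the expectation of $V_j^+(t,\sigma)$ given the demand through slot $t-1$. A driver can chase an optimal policy started from any other status. So $V_j(t,\cdot)$ varies by at most $H$, and $V_j^+(t,\cdot)$ by at most $H+1$.

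Fix $S$ and $h\notin S$, and define $z(t)$ as in Appendix C. Put $\tau=T$ if nobody deviates. Coupling with undisturbed play gives $z(\tau)\le2Z+1$.

Call a block *heavy* if it starts with $z>B$. Any other block ends with $z\le2B$. In a heavy block, let $j$ be the rank of $h$, and let $d$ be the poorest member of $S$ at its start. The drivers of ranks $1,\dots,j$ comply and precede all of $S$ throughout the block. Call a slot of the block *settled* if they have all joined their virtual drivers before it. The settled slots form a final segment of the block, and the expected number of other slots is at most $NH$.

In a settled slot $t$, driver $h$ earns what $\rho_j$ earns, and the action of $d$ is feasible in problem $j$. Let $\sigma_t$ and $\sigma'_t$ be the statuses of $d$ and $\rho_j$ after slot $t$, and put
$$\Delta_t=V_j(t,\sigma_t)-V_j(t,\sigma'_t),\qquad \xi_t=V_j^+(t,\sigma_{t-1})-V_j^+(t,\sigma'_{t-1})-\Delta_{t-1}.$$
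Bellman's inequality holds for $d$, and holds with equality for $\rho_j$. So $d$ earns at most $\Delta_{t-1}-\Delta_t+\xi_t$ more than $h$ in slot $t$. Over a heavy block, $z$ therefore rises by at most the number of unsettled slots, plus $2H$, plus the sum of the $\xi_t$ over its settled slots.

Set $\xi_t=0$ in all other slots. Whether a slot is settled is known before it starts, so $M_t=\sum_{r\le t}\xi_r$ is a martingale with increments at most $2H+1$ in absolute value. Doob's inequality gives $\mathbb E\max_t|M_t|\le2(2H+1)\sqrt T$.

There are at most $B$ blocks. Summing from the end of the last block that is not heavy, or from $\tau$ if there is none, gives
$$\mathbb E z(T)\le2B+2\,\mathbb EZ+1+B(N+2)H+4(2H+1)\sqrt T=:\varepsilon'.$$
Thus $\mathbb E[\min_{i\in S}u_i]\le\mathbb Eu_h+\varepsilon'$ for $h\notin S$, and trivially for $h\in S$. Averaging over $h$ gives $\mathbb E[\min_{i\in S}u_i]\le\mathrm{OPT}/N+\varepsilon'$. By (5), both properties hold with $\varepsilon=\varepsilon'+\mathbb EZ=O(NGD\sqrt T)$.

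*Lower bound.* Take two neighboring grids, with one driver starting in each. In every slot, each grid has one order of duration 1 that ends where it starts. Prices are independent and uniform on $\{1/2,1\}$, so $\mathrm{OPT}=3T/2$.

Let $\zeta_t$ be the price in driver 1's grid minus the price in the other grid. Her position is fixed before the prices appear, so the $\zeta_t$ are independent and identically distributed, with mean zero and positive variance. Hence $\mathbb E|\sum_t\zeta_t|\ge\kappa\sqrt T$ for a constant $\kappa>0$.

If $U$ slots contain an unserved order, then $|u_1-u_2|\ge|\sum_t\zeta_t|-3U/2$. Also $\mathbb E[u_1+u_2]\le\mathrm{OPT}-\mathbb EU/2$. Therefore
$$2\,\mathbb E\min\{u_1,u_2\}\le\mathbb E[u_1+u_2]-\tfrac13\,\mathbb E|u_1-u_2|\le\mathrm{OPT}-\tfrac{\kappa}{3}\sqrt T. \qquad\square$$

## E PROOF OF THEOREM 5

(i) For a lenient rule, use its parameter $\eta$. For the other baselines, put $\eta=1/4$. Let $b=\eta/8$. The city has two zones, downtown and a suburb, with one driver starting in each. All grids are neighbors, and all durations are 1.

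The suburb is one grid with one order of price $b$ per slot, ending in that grid. Downtown is the same with price 1. For the waiting-order baseline, downtown instead has two grids, and in every odd slot each releases an order of price 1 to the other.

In both instances all $2T$ orders can be served, so $\mathrm{OPT}=(1+b)T$. Take a plan with $x_1,x_2\ge\mathrm{OPT}/2-\delta$. Then $x_i\le\mathrm{OPT}/2+\delta$ and $|x_1-x_2|\le2\delta$. Under seniority, the senior driver can earn $T-1$ downtown, which settles that case.

At most $n=\lfloor2\delta/b\rfloor$ orders are unserved. So both drivers serve an order in all but at most $n$ slots, and these slots form at most $n+1$ maximal runs. Nobody changes zone within a run. In a run of length $\ell\ge3$ the drivers are in different zones, because one zone offers at most $\ell+2$ orders during it.

Put $\beta=\frac{1}{2(n+2)}(1+1/b)^{-(n+1)}$. For large $T$, some run has length $\ell\ge\beta T$ and is followed by at most $b\ell$ slots. Otherwise, every run followed by $r$ slots would have length less than $\beta T+r/b$. Working backward from the last run would then give
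$$T\le(n+2)(1+1/b)^{n+1}(\beta T+n)=T/2+O(1),$$
which is false.

Let $d$ be the driver in the suburb during this run. From its start onward, the plan pays her at most $2b\ell=\eta\ell/4$ and pays the other driver at least $\ell$. So $d$ begins the run with a lead of at least $3\ell/4-2\delta$.

Let her comply until then, move downtown, and compete for the next $\lfloor\ell/2\rfloor$ slots. For large $T$, her lead exceeds $K$ throughout. Whatever the other driver does, she earns at least $\eta\ell/2-O(1)$ in expectation:

- Under a lenient rule, she gets each order with conditional probability at least $\eta$.
- Under longest idle first, she never loses two consecutive orders.
- With waiting orders, she picks a uniformly random downtown grid in each even slot. With probability at least $1/2$ she is alone there in the next slot, and takes the new order.

Her expected gain is at least $\eta\beta T/4-O(1)$.

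(ii) Take two neighboring grids. In every even slot, each has one order of price 1 and duration 1 that ends where it starts. Then $\mathrm{OPT}=T$. Number the drivers so that $J^1\le J^2\le J^3$. The hypothesis gives
$$J^1\le J^2\le(T-J^1)/2\le T/3+T/48 .$$

In every odd slot, drivers 1 and 2 toss a secret shared coin to decide which of them goes to which grid. In the next slot, each is alone with probability $1/2$, and otherwise precedes driver 3 with probability $1/2$. So each gets an order with conditional probability at least $3/4$. By Azuma's inequality, $\mathbb E\min\{u_1,u_2\}\ge3T/8-O(\sqrt T)$. Hence
$$\mathbb E\min_{i\in\{1,2\}}(u_i-J^i)\ge T/48-O(\sqrt T),$$
which exceeds $T/50$ for large $T$. □
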